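\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\prox}{prox}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Inexact Successive Quadratic Approximation without Level-Set Assumptions: Sharp Dini Conditions for the $o(1/k)$ Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Inexact successive quadratic approximation (SQA) minimizes a composite convex function by roughly solving a sequence of variable metric subproblems. Peng, Zhang and Zhang proved an $o(1/k)$ rate in Hilbert space under three hypotheses: the stepsizes are bounded away from zero, the initial level set lies within bounded distance of the solution set, and the iterates approach that set. We obtain this rate without these hypotheses, together with dimension-free bounds in terms of the initial distance and weak convergence of the iterates. The result covers every damped metric whose curvature term is dominated by the Hessian, however it changes between iterations, provided that the Hessian is Dini continuous. A fixed number of proximal gradient steps per subproblem is enough. An arbitrary inner solver with relative errors $e_k$, and arbitrary metric perturbations of size $b_k$, are allowed if these sequences are nonincreasing and $\sum_k(e_k+b_k^2)/k<\infty$. Finally, we show that the conditions on $e_k$, on $b_k$ and on the modulus of continuity of the Hessian are each necessary, even for level-bounded problems.
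\end{abstract}

\section{Introduction}
Many problems in learning, imaging and inverse problems take the form
\begin{align}\label{model}
\min_{x\in\Hs}F(x):=f(x)+g(x),
\end{align}
where $\Hs$ is a real Hilbert space, $f$ and $g$ are convex, and $f$ is smooth. At the iterate $x_k$, a successive quadratic approximation (SQA) method chooses a positive definite operator $H_k$, approximately solves
\begin{align}\label{sub}
\min_{y\in\Hs}\ \ip{\nabla f(x_k)}{y-x_k}+\tfrac12\ip{H_k(y-x_k)}{y-x_k}+g(y),
\end{align}
and searches for a stepsize $\alpha_k$ along the resulting direction. Scalar metrics $H_k$ give forward-backward splitting, and Hessian-based metrics give proximal Newton-type methods.

The authors of \cite{ST} analyzed such methods with absolute errors in \eqref{sub}, which leads to $\mathcal O(\varepsilon^{-1}\log\varepsilon^{-1})$ inner iterations for accuracy $\varepsilon$. The authors of \cite{LW} used a relative error criterion, which goes back to \cite{BLPP}, and proved an $\mathcal O(1/k)$ rate for uniformly bounded metrics. Our starting point is the refinement by Peng, Zhang and Zhang \cite[Theorem 2]{PZZ}. With $\X$ the solution set and $F^*$ the optimal value, it gives $F(x_k)-F^*=o(1/k)$ provided that
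\begin{align}\label{old}
\inf_k\alpha_k>0,\qquad R_0:=\sup_{F(x)\le F(x_0)}\dist(x,\X)<\infty,\qquad \dist(x_k,\X)\to0 .
\end{align}

These hypotheses are restrictive. For least squares with a compact operator of infinite rank, $R_0=\infty$ whenever $x_0\notin\X$, and $R_0$ blows up as a discretization of such a problem is refined. The last hypothesis is a form of strong convergence, which is verified in \cite{PZZ} through compactness. This is our first motivation.

The known way to obtain bounds in terms of $\dist(x_0,\X)$ is quasi-Fej\'er monotonicity \cite{CV}. It requires
\begin{align}\label{fejer}
H_{k+1}\preceq(1+\zeta_k)H_k,\qquad \textstyle\sum_k\zeta_k<\infty,
\end{align}
or that $H_k$ be summably close to multiples of the identity. In this way, an $\mathcal O(1/k)$ rate in $\mathbb R^n$ was proved in \cite{BLPP}, and an $o(1/k)$ rate in Hilbert space, with exact subproblems, in \cite{Salzo}. Recent methods are still designed around \eqref{fejer} \cite{SO}, although it excludes choices as simple as a Hessian that is subsampled afresh at each iteration. Relative errors also break the Fej\'er argument; the worst-case analysis of such errors in \cite{VG} bounds gradient norms instead of function values. Our second motivation is to find out exactly how much variation and inexactness can be allowed. We make the following contributions.

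\begin{itemize}
\item[1.] We prove a dimension-free bound for the framework of \cite{PZZ}, with all four of its line searches (Theorem \ref{thm1}). It contains \cite[Theorem 2]{PZZ}, and it yields the $o(1/k)$ rate without \eqref{old} under three Dini-type conditions (Theorem \ref{thm2}).
\item[2.] The conditions hold for all metrics $H_k=\lambda_kI+B_k$ with $0\preceq B_k\preceq K_0\nabla^2f(x_k)$ when $\nabla^2f$ is Dini continuous (Corollary \ref{newton}). No relation between $H_k$ and $H_{k+1}$ is needed.
\item[3.] The error left by a truncated proximal gradient inner loop is harmless, so $o(\varepsilon^{-1})$ inner iterations suffice. For an arbitrary linearly convergent inner solver, $o(\varepsilon^{-1}\log\log\varepsilon^{-1})$ suffice (Corollary \ref{inner}).
\item[4.] Each of the three conditions is necessary (Theorem \ref{thm3}). If one of them fails, then $\mathcal O(1/k)$ can fail, and $o(1/k)$ can fail on a level-bounded problem. In particular, \eqref{old} cannot be removed without restricting the metrics and the errors.
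\end{itemize}

Our Lyapunov function is the classical one for gradient descent \cite{BG}, and we pass from summability to $o(1/k)$ as in \cite{LW2}. The main new step is to keep a Bregman distance that is usually discarded, and to use it to absorb the curvature part of the metric.

Section 2 fixes notation and assumptions. Section 3 recalls the algorithm and gives the one-step estimates. Section 4 contains the complexity results and their sharpness, and Section 5 concludes. Proofs are collected in the Appendix.

\section{Notations \& Assumptions}
We write $\preceq$ for the order on self-adjoint operators, $\delta_k:=F(x_k)-F^*$, and
\[
D_f(y,x):=f(y)-f(x)-\ip{\nabla f(x)}{y-x}.
\]
A \emph{modulus} is a continuous nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. It is a \emph{Dini} modulus if $\int_0^1\omega(s)s^{-1}ds<\infty$. Every H\"older modulus is Dini, and a modulus equal to $|\log s|^{-p}$ near $0$ is Dini exactly when $p>1$.

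Put $\|h\|_k^2:=\ip{H_kh}{h}$ and
\[
\Delta_k(y):=\ip{\nabla f(x_k)}{y-x_k}+g(y)-g(x_k),\qquad Q_k(y):=\Delta_k(y)+\tfrac12\|y-x_k\|_k^2 .
\]
Let $J_k$ be the minimizer of $Q_k$, and let $q_k:=-Q_k(J_k)\ge0$. An $\eta_k$-approximate minimizer is a point $\bar x_{k+1}$ with
\begin{align}\label{inexact}
Q_k(\bar x_{k+1})\le-\eta_kq_k,\qquad \eta_k\in[\eta,1],
\end{align}
where $\eta>0$ is fixed. The assumptions A0--A4 below are those of \cite{PZZ}.

\begin{itemize}
\item[A0] The solution set $\X$ of \eqref{model} is nonempty.
\item[A1] $f,g$ are proper, lower semicontinuous and convex, and $\dom g\subset\interior(\dom f)$.
\item[A2] $f$ is Fr\'echet differentiable near $\dom g$, and $\nabla f$ is continuous on $\dom g$.
\item[A3] The $H_k$ are self-adjoint and $mI\preceq H_k\preceq MI$ with $m>0$. We put $\kappa:=M/m$.
\item[A4] For some $\sigma\in(0,1)$, $N$ iterations of the inner solver give \eqref{inexact} with $\eta_k=1-(1-\sigma)^N$.
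\item[A5] $H_k=\lambda_kG_k+B_k$, where $\lambda_k\in[m,M]$, $I\preceq G_k\preceq\kappa I$, and $G_{k+1}\preceq(1+\zeta_k)G_k$ with summable $\zeta_k\ge0$. For some numbers $K,b_k\ge0$ and some modulus $\omega$,
\begin{align}\label{A5}
\|B_kh\|^2\le K\,D_f(x_k+h,x_k)+\big(b_k^2+\omega(\|h\|)\big)\|h\|^2\quad\text{whenever }x_k+h\in\dom g .
\end{align}
\end{itemize}

We assume A0--A3 throughout, and use A4 only to count inner iterations. By itself A5 is no restriction, since it always holds with $G_k=I$, $\lambda_k=m$, $K=0$, $\omega=0$ and $b_k=M-m$. Its purpose is to measure the part of $H_k$ that is explained neither by a slowly varying metric nor by the curvature of $f$. Condition \eqref{fejer} is the special case $G_k=H_k/m$, $\lambda_k=m$, $B_k=0$.

\section{The algorithm}
\subsection{Line Search}
Let $d_k:=\bar x_{k+1}-x_k$, $\bar\alpha\in(0,1]$ and $\beta\in(0,1)$. The stepsize $\alpha_k$ is the largest $\alpha\in\{\bar\alpha\beta^i:i\ge0\}$ that passes a test chosen in advance among the four of \cite{PZZ}:
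\begin{itemize}
\item[LS1.] $F(x_k+\alpha d_k)-F(x_k)\le\gamma\alpha\Delta_k(\bar x_{k+1})$, with $\gamma\in(0,1)$.
\item[LS2.] $\|\nabla f(x_k+\alpha d_k)-\nabla f(x_k)\|\le\gamma\|d_k\|$, with $\gamma\in(0,m/2)$.
\item[LS3.] $F(x_k+\alpha d_k)-F(x_k)\le\alpha\big(\Delta_k(\bar x_{k+1})+\frac\gamma2\|d_k\|_k^2\big)$, with $\gamma\in(0,1)$.
\item[LS4.] $D_f(x_k+\alpha d_k,x_k)\le\frac{\gamma\alpha}2\|d_k\|_k^2$, with $\gamma\in(0,1)$.
\end{itemize}
We put $\theta:=\gamma\eta$ for LS1 and $\theta:=\eta$ for LS2--4.

\subsection{Algorithmic Framework}
The method is that of \cite{PZZ}, with an accuracy that may depend on $k$.

\begin{algorithm}[H]
Take $x_0\in\dom g\setminus\X$ and one of LS1--4\;
\For{$k=0,1,2,\dots$}{
Select $H_k$ and compute $\bar x_{k+1}$ satisfying \eqref{inexact}\;
Compute $\alpha_k$ by the line search and set $x_{k+1}:=x_k+\alpha_kd_k$\;
}
\caption{Inexact SQA with line search}
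\end{algorithm}

The standard inner solver is the proximal gradient (PG) loop
\begin{align}\label{PG}
y_0:=x_k,\qquad y_{l+1}:=\prox_{g/M}\Big(y_l-\tfrac1M\big(\nabla f(x_k)+H_k(y_l-x_k)\big)\Big),\qquad\bar x_{k+1}:=y_{N_k},
\end{align}
with any $N_k\ge1$. The next two lemmas are essentially known \cite{LW,PZZ}. We state them in the form needed later.

\begin{lemma}\label{accept}
There is $c_0>0$, depending only on $m$ and $\gamma$, such that $\alpha\in(0,1]$ passes the test whenever $\|\nabla f(x_k+\alpha d_k)-\nabla f(x_k)\|\le c_0\|d_k\|$. In particular, $\alpha_k$ is well defined.
\end{lemma}

\begin{lemma}\label{basic}
For every $k\ge0$:
\begin{itemize}
\item[(i)] $\delta_k-\delta_{k+1}\ge\theta\alpha_kq_k$.
\item[(ii)] $\|\bar x_{k+1}-J_k\|_k^2\le2(1-\eta_k)q_k$, and $\|y-x_k\|_k^2\le8q_k$ whenever $Q_k(y)\le0$.
\item[(iii)] In \eqref{PG}, $Q_k(y_l)\le-q_k/\kappa$ for all $l\ge1$. Thus \eqref{inexact} holds with $\eta_k=1/\kappa$.
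\end{itemize}
\end{lemma}

Define the \emph{effective error} of iteration $k$ by
\[
e_k:=\begin{cases}0&\text{if $\bar x_{k+1}$ is computed by \eqref{PG} and $G_k=I$},\\ 1-\eta_k&\text{otherwise.}\end{cases}
\]
The following estimate bounds the component of a step that points away from a solution. It explains why the PG loop is charged no error, even when it is stopped far from $J_k$.

\begin{lemma}\label{radial}
Under A5 there is $C_1>0$, depending only on $m$ and $M$, such that for all $z\in\X$ and $u:=x_k-z$,
\[
\ip{G_kd_k}{u}\le-\frac{\delta_k+D_f(z,x_k)}M+C_1q_k+C_1\sqrt{q_k}\,\big(\|B_ku\|+\sqrt{e_k}\,\|u\|\big).
\]
\end{lemma}

\section{Complexity Analysis}
\subsection{Sublinear Convergence Results}
The first result assumes neither a Lipschitz gradient nor a lower bound on the stepsizes.

\begin{theorem}\label{thm1}
There is $c\ge1$, depending only on $m$, $M$ and $\theta$, with the following property. Assume A5, fix any $\tau\ge c(1+K)$, and put
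\[
T_k:=\tau+\sum_{i<k}\alpha_i,\qquad E:=\dist(x_0,\X)^2+\tau\delta_0,\qquad\rho:=\frac{c(1+K)\sqrt E}\tau,
\]
\[
\Sigma_k:=\sum_{i<k}\zeta_i+c\sum_{i<k}\frac{\alpha_i(e_i+b_i^2)}{T_{i+1}}+c\int_0^\rho\frac{\omega(s)}s\,ds .
\]
\begin{itemize}
\item[(i)] For every $k\ge0$,
\[
F(x_k)-F^*\le\frac c{T_k}\min\big\{E\exp(\Sigma_k),\ R_0^2+\tau\delta_0\big\}.
\]
\item[(ii)] If $\Sigma_\infty<\infty$, then $\{x_k\}$ is bounded and $\sum_k\alpha_k\delta_k\le cE\exp(\Sigma_\infty)$. If also $T_k\to\infty$, then $\{x_k\}$ converges weakly to a point of $\X$.
\item[(iii)] If $T_k\to\infty$, and either $\Sigma_\infty<\infty$ or $\dist(x_k,\X)\to0$, then $F(x_k)-F^*=o(1/T_k)$.
\end{itemize}
\end{theorem}

The second alternatives in (i) and (iii) follow the arguments of \cite{LW,PZZ} and are not new. With $\inf_k\alpha_k>0$ they give \cite[Theorem 2]{PZZ}. Everything below rests on the first alternatives, which lead to our main result.

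\begin{theorem}\label{thm2}
Let $\nabla f$ be Lipschitz continuous on bounded subsets of $\dom g$. Assume A5, let $\{e_k\}$ and $\{b_k\}$ be nonincreasing, and suppose that
\begin{align}\label{dini}
\sum_{k\ge0}\frac{e_k}{k+1}<\infty,\qquad\sum_{k\ge0}\frac{b_k^2}{k+1}<\infty,\qquad\int_0^1\frac{\omega(s)}s\,ds<\infty .
\end{align}
Then $\Sigma_\infty<\infty$, $\inf_k\alpha_k>0$, the iterates converge weakly to a minimizer, and
\[
\sum_{k\ge0}\big(F(x_k)-F^*\big)<\infty,\qquad F(x_k)-F^*=o(1/k).
\]
\end{theorem}

Already for $K=0$ and $\omega=0$, this allows metrics that oscillate with amplitude $(\log k)^{-p}$, $p>1/2$, whereas \eqref{fejer} needs a summable amplitude.

\subsection{Newton-Type Metrics and Inner Iterations}
Because of the Bregman term in \eqref{A5}, oscillations that come from curvature need not decay at all.

\begin{corollary}\label{newton}
Let $f$ be twice Fr\'echet differentiable near $\dom g$, with $\|\nabla^2f(x)-\nabla^2f(y)\|\le\omega_f(\|x-y\|)$ on $\dom g$ for a Dini modulus $\omega_f$. Let the metrics in A3 have the form
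\begin{align}\label{dominated}
H_k=\lambda_kI+B_k,\qquad\lambda_k\ge m,\qquad0\preceq B_k\preceq K_0\nabla^2f(x_k).
\end{align}
Suppose that each subproblem is solved exactly or by any number $N_k\ge1$ of steps \eqref{PG}. Then A5 holds with $G_k=I$, $\zeta_k=b_k=0$, $K=2MK_0$ and $\omega=MK_0\omega_f$, and all conclusions of Theorem \ref{thm2} hold.
\end{corollary}

Condition \eqref{dominated} holds with $K_0=1$ when $B_k$ is the Hessian, a spectral truncation of it, or a Nystr\"om approximation of it. It also holds when $f$ is a finite sum of twice differentiable convex functions $f_i$ and $B_k=\sum_{i\in S_k}\nabla^2f_i(x_k)$, for completely arbitrary index sets $S_k$.

If the Hessian is $L_2$-Lipschitz, put $\Lambda:=K(1+K)L_2$ and choose $\tau=c(1+K)+\Lambda\dist(x_0,\X)+\Lambda^2\delta_0$. Then $\int_0^\rho\omega(s)s^{-1}ds=KL_2\rho/2\le c$, and Theorem \ref{thm1} gives
\[
F(x_k)-F^*\le c'\,\frac{\dist(x_0,\X)^2+\tau\delta_0}{\tau+\sum_{i<k}\alpha_i},
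\]
where $c'$ depends only on $m$, $M$ and $\theta$. Neither the dimension nor the size of a level set appears.

\begin{corollary}\label{inner}
Let $f$ and the metrics satisfy the assumptions of Theorem \ref{thm2}. The total number of inner iterations needed to reach $F(x_k)-F^*\le\varepsilon$ is
\begin{itemize}
\item[(i)] $o(\varepsilon^{-1})$, if $G_k=I$ and \eqref{PG} is run for a fixed number of steps;
\item[(ii)] $o(\varepsilon^{-1}\log\log\varepsilon^{-1})$, if any solver satisfying A4 is run for $N_k=\lceil2\log\log(k+3)/|\log(1-\sigma)|\rceil$ steps.
\end{itemize}
\end{corollary}

\subsection{Sharpness of the Conditions}
We now let one condition in \eqref{dini} fail, with the other two sources of error absent.

\begin{theorem}\label{thm3}
Let $\Hs=\ell^2$, and take any of LS1--4 with $\bar\alpha=1$. Consider one of the following classes of runs.
\begin{itemize}
\item[(a)] A nonincreasing sequence $\{e_k\}\subset[0,1)$ with $\sum_ke_k/(k+1)=\infty$ is given. The function $f$ is quadratic, $H_k=I$, and \eqref{inexact} holds with $\eta_k=1-e_k$.
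\item[(b)] A nonincreasing sequence $\{b_k\}\subset[0,1)$ with $\sum_kb_k^2/(k+1)=\infty$ is given. The function $f$ is quadratic, $\|H_k-I\|\le b_k$, and the subproblems are solved exactly.
\item[(c)] A concave modulus $\omega$ that is not Dini is given. The Hessian $\nabla^2f$ has modulus $\omega$, $H_k=I+B_k$ with $0\preceq B_k\preceq\nabla^2f(x_k)$, and the subproblems are solved exactly.
\end{itemize}
Each class contains two runs, with $f$ convex, $\nabla f$ globally Lipschitz, $\X=\{0\}$ and $\alpha_k\equiv1$, such that:
\begin{itemize}
\item[(i)] in the first, $g=0$, $\{x_k\}$ is unbounded, and $\limsup_kk\,(F(x_k)-F^*)=\infty$;
\item[(ii)] in the second, $g$ is the indicator of a ball, and $\limsup_kk\,(F(x_k)-F^*)>0$.
\end{itemize}
\end{theorem}

Hence a concave modulus of continuity of the Hessian guarantees the $o(1/k)$ rate for all metrics \eqref{dominated} \emph{if and only if} it is Dini. Likewise, a nonincreasing error or perturbation schedule guarantees the rate if and only if its series in \eqref{dini} converges. By (i), the thresholds for $\mathcal O(1/k)$ and for weak convergence are the same. By (ii), the last hypothesis in \eqref{old} cannot be dropped from \cite[Theorem 2]{PZZ}, even when $F$ is level bounded.

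\section{Conclusion \& Future Work}
We have replaced the stepsize, level-set and strong convergence hypotheses behind the $o(1/k)$ rate of inexact SQA by the three conditions \eqref{dini}, and shown that none of them can be weakened. Damped Newton-type metrics with a fixed number of PG inner steps satisfy them whenever the Hessian is Dini continuous.

Limited-memory BFGS metrics are not of the form \eqref{dominated} in general, and we do not know whether they admit a dimension-free $\mathcal O(1/k)$ bound without a level-set assumption. It would also be useful to know which other inner solvers have effective error zero.

\section*{Appendix}
\subsection*{A. Proof of Lemma \ref{accept}}
For $\alpha\in(0,1]$, the convexity of $g$ and $f$ gives
\begin{align}
F(x_k+\alpha d_k)-F(x_k)&\le\alpha\Delta_k(\bar x_{k+1})+D_f(x_k+\alpha d_k,x_k),\label{c1}\\
D_f(x_k+\alpha d_k,x_k)&\le\alpha\|\nabla f(x_k+\alpha d_k)-\nabla f(x_k)\|\,\|d_k\|.\label{c2}
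\end{align}
Under the hypothesis, the right side of \eqref{c2} is at most $\alpha c_0\|d_k\|_k^2/m$. Moreover, $Q_k(\bar x_{k+1})\le0$ means $\|d_k\|_k^2\le-2\Delta_k(\bar x_{k+1})$. So we can take $c_0=(1-\gamma)m/2$ for LS1, $c_0=\gamma$ for LS2, and $c_0=\gamma m/2$ for LS3--4. By A2, the hypothesis holds for all small $\alpha$. \qed

\subsection*{B. Proof of Lemma \ref{basic}}
(i) LS1 gives $\delta_{k+1}-\delta_k\le\gamma\alpha_kQ_k(\bar x_{k+1})$. The other tests give $\delta_{k+1}-\delta_k\le\alpha_kQ_k(\bar x_{k+1})$: directly for LS3, by \eqref{c1} for LS4, and by \eqref{c1}, \eqref{c2} and $\gamma<m/2$ for LS2. Now apply \eqref{inexact}.

(ii) Strong convexity gives $\|y-J_k\|_k^2\le2(Q_k(y)+q_k)$. The choice $y=\bar x_{k+1}$ proves the first claim. Since $Q_k(x_k)=0$, the second follows from the triangle inequality.

(iii) Let $P$ be the smooth part of $Q_k$. The point $y_{l+1}$ minimizes $Q_k(y)-D_P(y,y_l)+\frac M2\|y-y_l\|^2$, and by A3 this function lies between $Q_k(y)$ and $Q_k(y)+\frac{M-m}2\|y-y_l\|^2$. Take $y=y_l+t(J_k-y_l)$ with $t=1/\kappa$. By strong convexity and $(M-m)t^2=mt(1-t)$, we get $Q_k(y_{l+1})+q_k\le(1-t)(Q_k(y_l)+q_k)$. The claim follows from $Q_k(y_0)=0$. \qed

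\subsection*{C. Proof of Lemma \ref{radial}}
We drop the index $k$, and put $D:=D_f(z,x)$ and $a:=\sqrt{8q/m}$. Suppose that
\begin{align}\label{pair}
Q(y)\le0,\qquad v\in\nabla f(x)+\partial g(y),\qquad\|v\|\le2Ma .
\end{align}
Adding $g(z)\ge g(y)+\ip{v-\nabla f(x)}{z-y}$ to $f(z)=f(x)+\ip{\nabla f(x)}{z-x}+D$ gives $\ip v{y-z}\ge\delta+D+\Delta(y)$. By Lemma \ref{basic}(ii), $\|y-x\|\le a$ and $\Delta(y)\ge-q-4q$. Therefore
\begin{align}\label{vu}
\ip vu\ge\delta+D-5q-2Ma^2\ge\delta+D-21\kappa q .
\end{align}

\noindent\textbf{General solver.} Let $p:=J-x$, so that $\|p\|\le a$. By the optimality of $J$, \eqref{pair} holds with $y=J$ and $v=-Hp$. Since $H=\lambda G+B$,
\[
\ip{Gd}u=-\lambda^{-1}\ip vu-\lambda^{-1}\ip p{Bu}+\ip{G(d-p)}u .
\]
Here $\lambda^{-1}\in[1/M,1/m]$ and $\|G(d-p)\|\le\kappa\sqrt{2(1-\eta_k)q/m}$. The claim follows from \eqref{vu} and $\delta+D\ge0$.

\noindent\textbf{PG loop with $G=I$.} Let $p_l:=y_l-x$ and $v_l:=(MI-H)p_l-Mp_{l+1}$. By Lemma \ref{basic}(ii)--(iii), $\|p_l\|\le a$ for all $l$. By the optimality condition for \eqref{PG}, the pair $(y_{l+1},v_l)$ satisfies \eqref{pair}. We have $p_0=0$ and $p_{l+1}=(1-\lambda/M)p_l-(v_l+Bp_l)/M$, so
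\[
d=p_N=-\sum_{l<N}w_l(v_l+Bp_l),\qquad w_l:=\frac1M\Big(1-\frac\lambda M\Big)^{N-1-l}\ge0,\qquad\frac1M\le\sum_{l<N}w_l\le\frac1m .
\]
By \eqref{vu}, $\ip du\le-(\delta+D)/M+21\kappa q/m+a\|Bu\|/m$. This is the claim with $e_k=0$. \qed

\subsection*{D. Proof of Theorem \ref{thm1}}
Define
\[
C_2:=C_1+\frac{4\kappa}m,\qquad C_3:=\frac{2MC_1^2}\theta,\qquad C_4:=1+\sqrt{\frac8{m\theta}},
\]
\[
c:=\max\Big\{\frac{4MC_2}\theta,\ MC_3C_4,\ 4C_3,\ M\kappa+1,\ \frac{2(1+M)}\theta\Big\}.
\]
Fix $z\in\X$. Put $u_k:=x_k-z$, $E_z:=\|u_0\|^2+\tau\delta_0$, $\rho_z:=c(1+K)\sqrt{E_z}/\tau$, and
\[
V_k:=\frac12\ip{G_ku_k}{u_k}+\frac{T_k\delta_k}{2M}.
\]

\noindent\textbf{Step 1: one iteration.} By Lemma \ref{basic}, $\frac12\alpha_k^2\ip{G_kd_k}{d_k}\le4\kappa\alpha_kq_k/m$ and
\[
T_{k+1}\delta_{k+1}\le T_k\delta_k+\alpha_k\delta_k-\theta\alpha_kT_{k+1}q_k .
\]
Expand $u_{k+1}=u_k+\alpha_kd_k$, and use $G_{k+1}\preceq(1+\zeta_k)G_k$ and Lemma \ref{radial}. This gives
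\begin{align*}
\frac{V_{k+1}}{1+\zeta_k}\le{}&V_k-\frac{\alpha_k\delta_k}{2M}-\frac{\alpha_k}MD_f(z,x_k)\\
&+\alpha_k\Big[\Big(C_2-\frac{\theta T_{k+1}}{2M}\Big)q_k+C_1\sqrt{q_k}\big(\|B_ku_k\|+\sqrt{e_k}\|u_k\|\big)\Big].
\end{align*}
Since $T_{k+1}\ge c$, we have $C_2\le\theta T_{k+1}/(4M)$. Maximizing the bracket over $\sqrt{q_k}$ yields
\begin{align}\label{step1}
\frac{V_{k+1}}{1+\zeta_k}\le V_k-\frac{\alpha_k\delta_k}{2M}-\frac{\alpha_k}MD_f(z,x_k)+\frac{C_3\alpha_k}{T_{k+1}}\big(\|B_ku_k\|^2+e_k\|u_k\|^2\big).
\end{align}

\noindent\textbf{Step 2: absorbing the curvature.} Let $t_k:=MC_3(1+K)/T_{k+1}\in(0,1]$. We apply \eqref{A5} to the short vector $h=-t_ku_k$. By convexity, $x_k+h\in\dom g$ and $D_f(x_k+h,x_k)\le t_kD_f(z,x_k)$. Dividing by $t_k^2$, we obtain
\[
\|B_ku_k\|^2\le\frac K{t_k}D_f(z,x_k)+\big(b_k^2+\omega(t_k\|u_k\|)\big)\|u_k\|^2 .
\]
As $C_3K/(t_kT_{k+1})\le1/M$, the first term is absorbed by the negative Bregman term in \eqref{step1}. With $\|u_k\|^2\le2V_k$, it follows that
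\begin{align}\label{rec}
V_{k+1}\le(1+\zeta_k)(1+\mu_k)V_k-\frac{\alpha_k\delta_k}{2M},\qquad\mu_k:=\frac{2C_3\alpha_k}{T_{k+1}}\big(e_k+b_k^2+\omega(t_k\|u_k\|)\big).
\end{align}

\noindent\textbf{Step 3: the Dini integral.} Lemma \ref{basic} gives $\sum_i\alpha_i\|d_i\|^2\le8\delta_0/(m\theta)$. By the Cauchy--Schwarz inequality,
\[
\|u_k\|\le\|u_0\|+\sqrt{8T_k\delta_0/(m\theta)}\le C_4\sqrt{E_zT_{k+1}/\tau}.
\]
Hence $t_k\|u_k\|\le\rho_z\sqrt{\tau/T_{k+1}}$. Since $\alpha_k=T_{k+1}-T_k$ and $\omega$ is nondecreasing,
\[
\sum_{k\ge0}\frac{\alpha_k}{T_{k+1}}\,\omega(t_k\|u_k\|)\le\int_\tau^\infty\omega\big(\rho_z\sqrt{\tau/T}\big)\frac{dT}T=2\int_0^{\rho_z}\frac{\omega(s)}s\,ds .
\]
Let $z$ be the projection of $x_0$ onto $\X$, so that $E_z=E$ and $\rho_z=\rho$. Then $\sum_{i<k}(\zeta_i+\mu_i)\le\Sigma_k$ and $2MV_0\le cE$. Iterating \eqref{rec} gives
\[
M\|u_k\|^2+T_k\delta_k+\sum_{i<k}\alpha_i\delta_i\le cE\exp(\Sigma_k).
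\]
This proves the first bound in (i) and the first sentence of (ii).

\noindent\textbf{Step 4: limits.} Assume $\Sigma_\infty<\infty$ and $T_k\to\infty$. As $\{\delta_k\}$ is nonincreasing, $(T_k-T_j)\delta_k\le\sum_{i\ge j}\alpha_i\delta_i$ for $k>j$. Letting $k\to\infty$ and then $j\to\infty$ gives $T_k\delta_k\to0$. In particular, every weak cluster point of $\{x_k\}$ lies in $\X$.

Since $\rho>0$, the modulus $\omega$ is Dini. By Step 3, $\sum_k\mu_k<\infty$ for every $z\in\X$. By \eqref{rec}, $V_k$ converges, and so does $\ip{G_k(x_k-z)}{x_k-z}$. We conclude as in \cite{CV}. The positive operators $G_k/\prod_{i<k}(1+\zeta_i)$ decrease, so $G_k$ converges strongly to some $G\succeq I$. If $z$ and $z'$ are weak cluster points, then by subtraction $\ip{G_k(z'-z)}{2x_k-z-z'}$ converges. Along the two subsequences its limit equals $-\ip{G(z'-z)}{z'-z}$ and $\ip{G(z'-z)}{z'-z}$. Thus $z=z'$, and the bounded sequence $\{x_k\}$ converges weakly.

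\noindent\textbf{Step 5: the second alternatives.} Let $r_k:=\dist(x_k,\X)\le R_0$. We may assume $\delta_k>0$. Evaluating $Q_k$ on the segment from $x_k$ to its projection onto $\X$ gives $q_k\ge t\delta_k-Mt^2r_k^2/2$ for $t\in[0,1]$. The choice $t=\delta_k/(\delta_k+Mr_k^2)$ gives $q_k\ge t\delta_k/2$. By Lemma \ref{basic}(i),
\[
\frac1{\delta_k}\ge\frac1{\delta_0}+\frac\theta2\sum_{i<k}\frac{\alpha_i}{\delta_i+Mr_i^2}\ge\frac{\theta T_k}{2(\tau\delta_0+M\sup_ir_i^2)} .
\]
This proves the second bound in (i). If $r_k\to0$ and $T_k\to\infty$, it shows that $\delta_k\to0$, and then the first inequality gives $T_k\delta_k\to0$. \qed

\subsection*{E. Proof of Theorem \ref{thm2}}
Since $\alpha_i\le1\le\tau$,
\[
\sum_{i<k}\frac{\alpha_i}{T_{i+1}}\le\log\frac{T_k}\tau\le\log(k+1)\le\sum_{i<k}\frac1{i+1}.
\]
The sequence $e_i+b_i^2$ is nonnegative and nonincreasing, so summation by parts gives
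\[
\sum_i\frac{\alpha_i(e_i+b_i^2)}{T_{i+1}}\le\sum_i\frac{e_i+b_i^2}{i+1}.
\]
Hence $\Sigma_\infty<\infty$, and $\{x_k\}$ is bounded by Theorem \ref{thm1}(ii).

If $\alpha_k<\bar\alpha$, the trial point $x_k+(x_{k+1}-x_k)/\beta\in\dom g$ was rejected. These points and the iterates form a bounded set, on which $\nabla f$ has a Lipschitz constant $L>0$. By Lemma \ref{accept}, $c_0\|d_k\|<L\alpha_k\|d_k\|/\beta$. Thus $\alpha_k\ge\min\{\bar\alpha,\beta c_0/L\}$ for all $k$. The remaining claims follow from Theorem \ref{thm1}(ii)--(iii). \qed

\subsection*{F. Proofs of Corollaries \ref{newton} and \ref{inner}}
In Corollary \ref{newton}, A3 gives $\lambda_k\le M$ and $0\preceq B_k\preceq MI$. For $x_k+h\in\dom g$, Taylor's formula then yields
\[
\|B_kh\|^2\le M\ip{B_kh}h\le MK_0\ip{\nabla^2f(x_k)h}h\le MK_0\big(2D_f(x_k+h,x_k)+\omega_f(\|h\|)\|h\|^2\big),
\]
which is \eqref{A5}. Also $e_k=0$. Finally, $\|\nabla^2f(x)\|\le\|\nabla^2f(x_0)\|+\omega_f(\|x-x_0\|)$ on the convex set $\dom g$, so $\nabla f$ is Lipschitz on its bounded subsets. Theorem \ref{thm2} applies.

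In Corollary \ref{inner}, $e_k=0$ in case (i), and $e_k=(1-\sigma)^{N_k}\le(\log(k+3))^{-2}$ in case (ii). By Theorem \ref{thm2}, $o(\varepsilon^{-1})$ outer iterations suffice in both cases. Summing $N_k$ over them gives the claims. \qed

\subsection*{G. Proof of Theorem \ref{thm3}}
We first construct a function and a sequence, and then check that the sequence is a run of Algorithm 1. One component performs plain gradient descent with slowly decaying gradients. The errors that these gradients permit are used to push other components away from the solution, one after another.

Fix $L\in(0,1/4]$ with $9L\le c_0$, where $c_0$ comes from Lemma \ref{accept} with $m=1$ in (a) and (c), and $m=1-b_0$ in (b). Put
\[
w_k:=(k+1)^{-8},\qquad\pi_k:=\sum_{i\ge k}w_i=\mathcal O(k^{-7}).
\]
In (c), we replace $\omega$ by $\min\{\omega,1\}$, which is still concave and not Dini. Let $a_k:=\sqrt{e_k}$ in (a), $a_k:=b_k$ in (b), and $a_k:=\sqrt{\omega(w_k)}$ in (c). In all cases $a_k\in(0,1]$ is nonincreasing and $\sum_ka_k^2/(k+1)=\infty$. In (c), this follows from $\int_1^\infty\omega(t^{-8})t^{-1}dt=\frac18\int_0^1\omega(s)s^{-1}ds$.

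\medskip\noindent\textbf{Step 1: the slow component.} We use a diagonal quadratic with geometric spectrum, a known source of long gradient trajectories (cf.\ \cite{GBR}). Let $\bar a_i:=a_{2^{i+1}-1}$. By condensation, $\sum_i\bar a_i^2=\infty$. By the Abel--Dini theorem, the numbers
\[
\xi_i:=2^{-i}+\frac{\bar a_i}{\sum_{j\le i}\bar a_j^2}\qquad(i\ge0)
\]
satisfy $\xi\in\ell^2$ and $\sum_i\bar a_i\xi_i=\infty$. On $\ell^2$, let $f_0$ be the quadratic form with Hessian $\operatorname{diag}(L2^{-i})_{i\ge0}$, and define
\[
p_0:=\xi,\qquad p_{k+1}:=p_k-\nabla f_0(p_k),\qquad\nu_k:=L\|\nabla f_0(p_k)\| .
\]
The $i$-th coordinate of $p_k$ is $(1-L2^{-i})^k\xi_i$, so $\nu_k$ decreases to $0$. If $2^i\le k+1<2^{i+1}$, then $(1-L2^{-i})^k\ge1/2$, so $\nu_k\ge L^22^{-i-1}\xi_i$, and also $a_k\ge\bar a_i$. Consequently
\begin{align}\label{pump}
\sum_ka_k\nu_k=\infty,\qquad\nu_k\ge\tfrac12L^2(k+1)^{-2}.
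\end{align}
In (c), concavity gives $a_k^2\ge\omega(1)w_k$. So $a_k\nu_k$ is at least a positive multiple of $(k+1)^{-6}$, and $\pi_k=o(a_k\nu_k)$.

\medskip\noindent\textbf{Step 2: the pushed components.} Let $A_l:=l$ for part (i) and $A_l:=1$ for part (ii). For $l=1,2,\dots$ in turn, Steps 2--4 construct an interval $I_l=[k_l,k_l')$ of iterations, a function $f_l$ on $\mathbb R^2$, and a sequence $\{z_k^l\}_{k\ge0}\subset\mathbb R^2$ tending to $0$. Omitting the index $l$ where possible, put
\[
\vartheta:=\frac{2^{-l}}{8A_l},\qquad\chi:=\vartheta\sqrt{L/32}\le1,\qquad h_k:=\tfrac14\chi a_k\nu_k .
\]
Choose $k_l\ge1$ so large that $k_l\pi_{k_l}\le2^{-l}$ and, for all $k\ge k_l$:
\begin{itemize}
\item $h_k\le1$, and in case (c) also $\pi_k\le\vartheta h_k$;
\item if $l>1$, then $k\ge k_{l-1}'$ and $\|z_k^{l-1}\|\le2^{-(l-1)}$.
\end{itemize}
By \eqref{pump}, there is a least $k_l'$ with $\sum_{k\in I_l}h_k\ge A_l$, and this sum is at most $2A_l$. With $s:=L/k_l'\le L/2$ and $\mathbf e:=(0,1)$, define
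\[
z_{k_l}:=(2^{-l},0),\qquad z_{k+1}:=(1-s)z_k+h_k\mathbf e\quad(k\in I_l).
\]
Since $(1-s)^{k_l'}\ge3/4$,
\begin{align}\label{cargo}
z_k\in\big[\tfrac342^{-l},2^{-l}\big]\times[0,2A_l]\quad(k_l\le k\le k_l'),\qquad\|z_{k_l'}\|\ge\tfrac34A_l .
\end{align}
We set $f_l(z):=\frac s2\|z\|^2+\Phi(z)$, where $\Phi:=0$ in cases (a) and (b).

\medskip\noindent\textbf{Step 3: the function $\Phi$ in case (c).} We need curvature of order $a_k^2$ at $z_k$, but a negligible gradient there. For $j=1,2$, let $n_j:=(1,-j\vartheta)$ and $t_k^j:=\ip{n_j}{z_k}$. By \eqref{cargo}, $t_k^j>0$ for $k_l\le k\le k_l'$. Hence
\begin{align}\label{spacing}
t_k^j-t_{k+1}^j=st_k^j+j\vartheta h_k\ge\vartheta h_k\ge w_k\qquad(k\in I_l).
\end{align}
Define $\varphi_j:\mathbb R\to\mathbb R$ and $\Phi$ by $\varphi_j(0)=\varphi_j'(0)=0$ and
\[
\varphi_j''(t):=\max_{k\in I_l}\big(\omega(w_k)-\omega(|t-t_k^j|)\big)_+,\qquad\Phi(z):=\frac L8\sum_{j=1}^2\varphi_j(\ip{n_j}z).
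\]
We have $0\le\varphi_j''\le1$, and $\varphi_j''$ has modulus $\omega$ because a concave modulus is subadditive. Since $\|n_j\|^2\le2$, the function $\Phi$ is convex with minimum $\Phi(0)=0$, its Hessian has modulus $L\omega\le\omega$, and $\nabla^2\Phi\preceq\frac L2I$.

The matrix $n_1n_1^T+n_2n_2^T$ has determinant $\vartheta^2$ and trace at most $4$, so its eigenvalues are at least $\vartheta^2/4$. Also $\varphi_j''(t_k^j)\ge a_k^2$. Therefore
\begin{align}\label{curv}
\nabla^2\Phi(z_k)\succeq\chi^2a_k^2I\qquad(k\in I_l).
\end{align}
The term with index $i$ in the maximum vanishes unless $|t-t_i^j|<w_i$, so $|\varphi_j'|\le2\pi_{k_l}$. By \eqref{spacing}, the terms with $i<k$ vanish on $[0,t_k^j]$, so $0\le\varphi_j'(t_k^j)\le2\pi_k$. Thus
\begin{align}\label{grad}
\|\nabla\Phi\|\le\pi_{k_l}\ \text{ on }\mathbb R^2,\qquad\|\nabla\Phi(z_k)\|\le\pi_k\le h_k\quad(k\in I_l).
\end{align}

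\medskip\noindent\textbf{Step 4: iterations outside $I_l$.} In all cases $sI\preceq\nabla^2f_l\preceq LI$ and $\nabla f_l(0)=0$. For $k\notin I_l$ we require $z_{k+1}=z_k-\nabla f_l(z_k)$. For $k\ge k_l'$ this gives $\|z_{k+1}\|\le(1-s)\|z_k\|$, so $z_k\to0$. Since $L<1$, the map $z\mapsto z-\nabla f_l(z)$ is a bijection, so the requirement also determines $z_k$ backwards for $k<k_l$. For these $k$ we have $(1-s)\|z_k\|\le\|z_{k+1}\|+\pi_{k_l}$, whence $\|z_k\|\le\frac43(2^{-l}+k_l\pi_{k_l})$. Together with \eqref{cargo} and the choice of $k_l$ and $k_{l+1}$, this shows
\begin{align}\label{size}
\|z_k^l\|\le3\cdot2^{-l}\quad\text{for }k\notin[k_l,k_{l+1}),\qquad\|z_k^l\|\le3A_l\quad\text{for all }k .
\end{align}

\medskip\noindent\textbf{Step 5: the problem and the sequence.} Identify $\Hs$ with the Hilbert sum $\mathbb R\oplus\ell^2\oplus\bigoplus_{l\ge1}\mathbb R^2$. Let $g=0$ and
\[
f(y,p,z^1,z^2,\dots):=2y^2+f_0(p)+\sum_{l\ge1}f_l(z^l),\qquad x_k:=(y_k,p_k,z_k^1,z_k^2,\dots),
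\]
where $y_k:=0$ in (a) and (b), and $y_k:=(-1)^k\nu_k$ in (c). By \eqref{size}, $x_k\in\Hs$. The function $f$ is finite and convex, and $0$ is its only minimizer. It is quadratic in (a) and (b). In (c), the Hessians of all blocks share the modulus $\omega$, so $f$ is twice Fr\'echet differentiable and its block diagonal Hessian has modulus $\omega$. In all cases $\nabla^2f\preceq4I$.

Let $\bar x_{k+1}:=x_{k+1}$ and $d_k:=x_{k+1}-x_k$. The $p$-component of $d_k$ is $-\nabla f_0(p_k)$, so $0<\nu_k\le L\|d_k\|$. Hence
\[
\|\nabla f(x_{k+1})-\nabla f(x_k)\|\le8\nu_k+L\|d_k\|\le c_0\|d_k\| .
\]
By Lemma \ref{accept}, the stepsize $1$ is accepted, once \eqref{inexact} is verified. For this, consider the residual $r_k:=d_k+\nabla f(x_k)$. Its only possibly nonzero components are the $y$-component in case (c) and, if $k\in I_l$, the $z^l$-component $r^z=h_k\mathbf e+\nabla\Phi(z_k)$.

\medskip\noindent\textbf{Cases (a) and (b).} Here $\|r_k\|\le a_k\nu_k\le a_k\min\{\|\nabla f(x_k)\|,\|d_k\|\}$. In (a), with $H_k=I$ and $q_k=\frac12\|\nabla f(x_k)\|^2$,
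\[
Q_k(x_{k+1})=\tfrac12\|r_k\|^2-q_k\le-(1-e_k)q_k .
\]
In (b), let $B_k:=0$ if $r_k=0$. Otherwise, let $B_k$ be $\|r_k\|/\|d_k\|$ times a self-adjoint isometry (a reflection or the identity) that maps $d_k/\|d_k\|$ to $-r_k/\|r_k\|$. Then $\|B_k\|\le b_k$ and $(I+B_k)d_k=-\nabla f(x_k)$. So $x_{k+1}$ solves the subproblem with $H_k=I+B_k$ exactly.

\medskip\noindent\textbf{Case (c).} The $y$-components of $d_k$ and $r_k$ are
\[
d^y=-(-1)^k(\nu_k+\nu_{k+1}),\qquad r^y=(-1)^k(3\nu_k-\nu_{k+1}).
\]
Since $0\le\nu_{k+1}\le\nu_k$,
\[
-r^yd^y-\tfrac14(r^y)^2=\tfrac14(3\nu_k-\nu_{k+1})(\nu_k+5\nu_{k+1})\ge\tfrac12\nu_k^2 .
\]
If $k\in I_l$, then $\|r^z\|\le2h_k=\chi a_k\nu_k/2$ by \eqref{grad}. Moreover $\ip{r^z}{z_k}\ge0$, by \eqref{cargo} and because $0$ minimizes the convex function $\Phi$. The corresponding component of $d_k$ is $d^z=-sz_k+h_k\mathbf e$, so $-\ip{r^z}{d^z}\ge-2h_k^2\ge-\nu_k^2/8$. Thus, for every $k$,
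\[
-\ip{r_k}{d_k}\ge\Gamma_k:=\tfrac14(r^y)^2+\tfrac14\nu_k^2>0 .
\]
The second derivative of $f$ in $y$ is $4$. So \eqref{curv}, the bound on $\|r^z\|$ and the Cauchy--Schwarz inequality give
\[
\ip{r_k}v^2\le\Gamma_k\ip{\nabla^2f(x_k)v}v\qquad(v\in\Hs).
\]
Therefore the rank-one operator
\[
B_kv:=\frac{\ip{r_k}v}{-\ip{r_k}{d_k}}\,r_k
\]
satisfies $0\preceq B_k\preceq\nabla^2f(x_k)$ and $(I+B_k)d_k=d_k-r_k=-\nabla f(x_k)$. So $x_{k+1}$ solves the subproblem with $H_k=I+B_k$ exactly, and $I\preceq H_k\preceq5I$.

\medskip\noindent\textbf{Step 6: conclusion.} At $k=k_l'$, \eqref{cargo} gives
\[
\|x_k\|\ge\tfrac34A_l,\qquad k\,(F(x_k)-F^*)\ge k\cdot\frac s2\Big(\frac34A_l\Big)^2\ge\frac{LA_l^2}4 .
\]
With $A_l=l$ this proves (i). With $A_l=1$, the sequence $\{x_k\}$ is bounded by \eqref{size}, because the intervals $[k_l,k_{l+1})$ are disjoint. Replace $g=0$ by the indicator of a closed ball that is centered at $0$ and contains all $x_k$. This leaves $Q_k(x_{k+1})$ unchanged and cannot increase $q_k$. So \eqref{inexact} holds with the same $\eta_k$, and Lemma \ref{accept} still gives $\alpha_k=1$. This proves (ii). \qed

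\end{document}
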